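# The Limits of Correlated Noise on Affine Manifolds: Integrators Are Extremal

Claude

*Autonomous unpublished manuscript*

## Abstract

For data confined to a public affine manifold, Ren, Wang, Yuan and Shi defined an adjacency relation and showed how to calibrate correlated noise to it. We ask how much correlation can save, and on which manifolds it saves the most. Let $\sigma_{\rm opt}$ be the least per-entry level of Gaussian noise that protects the data. Let $\sigma_{\rm ind}$ be the level needed with independent noise, once duplicated entries have been merged. We prove that every affine manifold, of any dimension, satisfies $\sigma_{\rm opt}\ge(\frac{2\sqrt2}{\pi}-o(1))\ln\sigma_{\rm ind}$. The constant is attained by the trajectories of a scalar integrator. The integrator is also the only source of an exponential saving: every manifold contains, as a minor, an integrator of length at least $\sigma_{\rm ind}^2\exp(-O(\ln^2(2\sigma_{\rm opt})))$. We deduce bounds of optimal order for arbitrary mechanisms and apply the results to linear control systems.

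## 1 Introduction

Data from dynamical systems and networks obey public linear laws, so one entry usually cannot change alone. Ren et al. [1] therefore call two points of an affine manifold adjacent when one free variable moves and the dependent variables follow, for any choice of free variables. They characterize the correlated Gaussian and Laplace noises that give differential privacy for this relation.

In their consensus application, all entries of an agent's trajectory are copies of one number, up to public offsets. Correlation then amounts to reusing one noise sample. It is natural to ask what correlation achieves beyond such reuse. Could a well-chosen constraint require enormous independent noise, yet admit correlated noise of constant size? We show that it cannot. Our contributions are as follows.

1. We prove that a manifold on which correlation is very effective contains a long integrator (Theorem 1).
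2. We determine the largest possible saving for Gaussian noise, including the leading constant (Theorem 2). We determine its order for arbitrary mechanisms, under approximate and pure privacy (Theorem 3).
3. For control systems with private inputs, we show that no infinite impulse response is asymptotically cheaper to protect than that of the integrator. With public inputs, we determine when the noise can stay bounded in the horizon.

**Related Work.** Privacy under public constraints is also studied in [2, 3]. For a general set of adjacent differences, the optimal Gaussian noise is given by a factorization norm [4, 5]. That theory cannot bound $\sigma_{\rm ind}$ in terms of $\sigma_{\rm opt}$ alone. For example, the differences $\mathbf 1,e_1,\dots,e_n$ need independent noise $\sqrt n$ but correlated noise at most $\sqrt2$. Our results therefore depend on the particular adjacency of [1].

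Protecting an integrator is essentially the continual counting problem [6, 7]. Its Gaussian analysis is standard [8, 9], and we claim no novelty for Lemma 4. For pure privacy we use the lower bound of Harrison and Leeman [10].

In matroid language, an integrator is a fan. Fans and wheels appear as unavoidable minors in [11, 12], but those Ramsey-type results do not give the almost linear length needed here. The closest quantitative results are the column bounds of Dadush et al. [13], which we use, and their improvement by Kroeker and Lund [14]. The latter yields $\sigma_{\rm ind}=O(d\,\sigma_{\rm opt}^{3/2})$ on a manifold of dimension $d$. We know of no earlier bound independent of the dimension.

Our proof borrows a contraction argument in the style of [15], the passage from matroid density to few row patterns as in [16], and orderings with few crossings as in [17].

**Paper Organization.** Section 2 defines the problem, Section 3 states the main results, and Section 4 treats control systems. Section 5 concludes. The proofs are in the Appendices.

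**Notation.** The norm $\|\cdot\|$ is Euclidean, $x_S$ is the restriction of $x$ to an index set $S$, and $\mathbf 1_J$ is the indicator vector of $J$. The letters $C,c$ denote positive absolute constants, which may change between occurrences.

## 2 Problem Definition

### 2.1 Manifold Adjacency

Let $\mathcal C_d=\{x\in\mathbb R^n:Dx+b=0\}$, where $D$ has full row rank $q$ and no entry of $x$ is constant on $\mathcal C_d$. Put $W=\ker D$.

Following [1], a point $\mu$-adjacent to $x$ is obtained as follows. Choose $q$ independent columns of $D$, change one of the other $n-q$ entries by at most $\mu$, and recompute the $q$ chosen entries. A mechanism $\mathscr M$ is $(\epsilon,\delta)$-private if
$$\mathbb P(\mathscr M(x)\in R)\le e^\epsilon\,\mathbb P(\mathscr M(x')\in R)+\delta$$
for all adjacent $x,x'$ and all measurable $R$.

**Definition 1.** A nonzero vector of a subspace $W$ is *elementary* if its support is minimal among the nonzero vectors of $W$. Equivalently, it spans the subspace of $W$ on which its zero coordinates vanish. Let $\mathcal G(W)$ be the set of elementary vectors that have a nonzero entry of modulus at most 1.

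Distinct points $x,x'\in\mathcal C_d$ are $\mu$-adjacent exactly when $x-x'\in\mu\,\mathcal G(W)$. Indeed, the $q+1$ columns involved in an adjacency have a one-dimensional kernel, so the difference is elementary. Conversely, let $g$ be elementary with $g_i\ne0$. The columns indexed by $\operatorname{supp}g\setminus\{i\}$ are independent, and they extend to a basis that omits column $i$.

### 2.2 Two Noise Levels

We study the release of the whole vector $x$. Let $\sigma_0$ be the least Gaussian standard deviation that protects one unconstrained number at level $(\epsilon,\delta,\mu)$. By [1, Theorem 1], the mechanism $x+\sigma_0\Lambda\eta$, with $\eta$ standard Gaussian, is private if and only if
$$\text{every } g\in\mathcal G(W)\text{ equals }\Lambda v\text{ for some }\|v\|\le1. \tag{1}$$
Equivalently, $\Lambda\Lambda^\top\succeq gg^\top$ for all $g\in\mathcal G(W)$.

Call two coordinates *parallel* if they are proportional nonzero linear forms on $W$. Choose from each parallel class a coordinate of largest modulus, and let $P$ be the set of these representatives.

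**Definition 2.** Writing $\Lambda_i$ for the $i$-th row of $\Lambda$, set
$$\sigma_{\rm opt}(W)=\min_{\Lambda\text{ satisfying }(1)}\ \max_i\|\Lambda_i\|,\qquad \sigma_{\rm ind}(W)=\max_{g\in\mathcal G(W)}\|g_P\|.$$

In units of $\sigma_0$, the first quantity is the optimal worst-entry noise. The second is the noise needed when $x_P$ receives i.i.d. noise and the other entries are recomputed from their representatives. Hence $1\le\sigma_{\rm opt}\le\sigma_{\rm ind}$.

### 2.3 A Motivating Example

**Example 1.** Consider $y_{t+1}=y_t+z_t$ for $1\le t<T$. If the inputs $z_t$ are public, then $W=\mathbb R\mathbf 1$ and $\sigma_{\rm opt}=\sigma_{\rm ind}=1$.

If the inputs are private as well, then $W$ is the *integrator of length $T$*,
$$\mathcal I_T=\{(y,z)\in\mathbb R^T\times\mathbb R^{T-1}:\ y_{t+1}=y_t+z_t\}.$$
Its elementary vectors are the multiples of the trajectories with $y=\mathbf 1_J$, where $J$ is an interval. Thus $\sigma_{\rm ind}=\sqrt T$, whereas the binary tree mechanism gives $\sigma_{\rm opt}=O(\ln T)$. $\square$

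**Definition 3.** A *minor* of $W$ is a space $\{x_S:x\in W,\ x_Z=0\}$, for index sets $S$ and $Z$. We say that $W$ *contains an integrator of length $T$* if some minor equals $\mathcal I_T$ after its coordinates are permuted and multiplied by nonzero numbers.

A minor describes the entries in $S$ as seen by someone who has learned the entries in $Z$. Our objective is to decide whether any manifold improves on Example 1, and to describe those that come close.

## 3 The Limits of Correlated Noise

### 3.1 Gaussian Mechanisms

**Theorem 1.** *For every affine manifold, $W$ contains an integrator of length at least*
$$\sigma_{\rm ind}^2\exp\big(-C\ln^2(2\sigma_{\rm opt})\big).$$

No integrator contained in $W$ is longer than $\sigma_{\rm ind}^2$, by Lemma 1 and (2) below. So whenever $\ln\sigma_{\rm opt}=o(\sqrt{\ln\sigma_{\rm ind}})$, the longest one has length $\sigma_{\rm ind}^{2-o(1)}$.

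**Theorem 2.** *Every affine manifold satisfies*
$$\sigma_{\rm opt}\ge\frac{2\sqrt2}{\pi}\ln\sigma_{\rm ind}-C\ln^2(2+\ln\sigma_{\rm ind}).$$
*The integrators $\mathcal I_T$ satisfy $\sigma_{\rm opt}=\frac{2\sqrt2}{\pi}\ln\sigma_{\rm ind}+O(1)$.*

The proof of Theorem 1 is a counting argument. If $\sigma_{\rm opt}$ is small, every minor has few elementary vectors. From an elementary vector with large support, we extract a binary tree of large subsystems, each coupled to the rest through two scalars. If every subsystem can set these scalars in four different ratios, gluing produces too many elementary vectors. A subsystem with only three ratios turns out to be exactly an integrator.

### 3.2 Laplace and General Mechanisms

For a mechanism $\mathscr M:\mathcal C_d\to\mathbb R^n$, possibly nonlinear and biased, define
$$\operatorname{err}(\mathscr M)=\sup_{x\in\mathcal C_d}\max_i\big(\mathbb E|\mathscr M_i(x)-x_i|^2\big)^{1/2}.$$

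**Theorem 3.**

*(i) Every $(\epsilon,\delta)$-private mechanism with $\delta<1$ satisfies*
$$\operatorname{err}(\mathscr M)\ge\mu\,\sigma_{\rm opt}\sqrt{\frac{1-\delta}{8(1+e^\epsilon)}}.$$

*(ii) Let $0<\epsilon\le1$, and let $\sigma_{\rm ind}$ exceed a threshold depending only on $\epsilon$. Then every $(\epsilon,0)$-private mechanism satisfies*
$$\operatorname{err}(\mathscr M)\ge c\,\mu\,\epsilon^{-1}\ln^{3/2}\sigma_{\rm ind}.$$
*On $\mathcal I_T$, correlated Laplace noise attains this order.*

Part (i) adapts a known reduction to additive noise (see [4]). Together with Theorem 2, it shows that a family of manifolds admits private release with bounded error if and only if $\sigma_{\rm ind}$ is bounded on the family. Bounded error therefore never requires any correlation beyond the reuse of noise on duplicated entries.

## 4 Application to Control Systems

Consider $x(t+1)=\mathbf Ax(t)+\mathbf Bu(t)$ with states $x(0),\dots,x(T-1)\in\mathbb R^{n_x}$. Assume that $[\mathbf A\ \mathbf B]$ has no zero row.

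**Corollary 1.** *Suppose that states and inputs are private and that $\mathbf A^{n_x}\mathbf B\ne0$. Then*
$$\sigma_{\rm opt}\ge\Big(\frac{\sqrt2}{\pi}-o(1)\Big)\ln\frac{T}{n_x}$$
*as $T/n_x\to\infty$, uniformly in $\mathbf A$ and $\mathbf B$. The scalar integrator attains this constant.*

**Corollary 2.** *Suppose that the inputs are public and that $\mathbf A$ is nonsingular. Then $\sigma_{\rm opt}$ is bounded in $T$ if and only if $\mathbf A^p=I$ for some $p\ge1$.*

**Remark.** The calibration in [1, Theorem 3] tests only those choices of free variables that form a whole state vector $x(t)$. For a fully observed planar rotation it prescribes bounded noise. When the angle is an irrational multiple of $\pi$, Corollary 2 shows that this does not suffice for the full manifold adjacency over long horizons. Theorem 1 of [1], which we use, is unaffected.

## 5 Conclusions

On an affine manifold, correlation reduces the required noise at most exponentially. The integrator attains the limit, and every manifold that comes close contains an integrator of nearly the greatest possible length.

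We do not know whether the quasi-polynomial factor in Theorem 1 can be replaced by a polynomial in $\sigma_{\rm opt}$. That would reduce the error term in Theorem 2 to $O(\ln\ln\sigma_{\rm ind})$.

# Appendix

Throughout, $s=\sigma_{\rm opt}(W)\ge1$. An *elementary line* is the span of an elementary vector. Rescaling or repeating coordinates does not change which vectors are elementary.

## A Technical Lemmas

### A.1 Minors

**Lemma 1.** *Every elementary vector of a minor $W'$ is the restriction of an elementary vector of $W$. Consequently $\sigma_{\rm opt}(W')\le s$.*

*Proof.* Let $W'$ be defined by $S$ and $Z$, and let $h\in W'$ be elementary. Choose $x\in W$ of minimal support subject to $x_S=h$ and $x_Z=0$.

Suppose $v\in W$ has support inside that of $x$. Then $v_Z=0$ and $v_S=ah$ for some $a$, so $v-ax$ vanishes on $S\cup Z$. If $v-ax$ were nonzero, subtracting a multiple of it from $x$ would shrink the support of $x$. Hence $v=ax$, and $x$ is elementary.

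If $h\in\mathcal G(W')$, then $x\in\mathcal G(W)$. So the rows of an optimal $\Lambda$ indexed by $S$ satisfy (1) for $W'$. $\square$

**Lemma 2.** *Let $W'\subseteq\mathbb R^m$ be a minor of $W$.*

*(a) Any two nonzero entries of an elementary vector of $W'$ have ratio at most $s$ in modulus.*

*(b) $W'$ has at most $(2m+1)^{4s^2}$ elementary lines.*

*(c) Let $f,f_1,\dots,f_t$ be independent linear forms on $W'$. Suppose that, for each $j$, both $f_j$ and some $f+c_jf_j$ with $c_j\neq0$ are proportional to coordinates. Then $t\le144s^4$.*

*Proof.* Let $\Lambda$ satisfy (1) for $W'$, with rows of norm at most $s$. Scale an elementary vector $g$ so that its least nonzero modulus is 1, and write $g=\Lambda v$ with $\|v\|\le1$. Then $|g_i|\le s$ for all $i$, which proves (a).

For (b) we use the perceptron argument. Start with $w=0$. While some $i$ has $|\Lambda_i(v-w)|\ge\frac12$, add $\pm\Lambda_i^\top/(2s^2)$ to $w$, with the sign of $\Lambda_i(v-w)$. Each step lowers $\|v-w\|^2$ by at least $1/(4s^2)$, so there are at most $4s^2$ steps. At the end, $\operatorname{supp}g=\{i:|\Lambda_iw|>\frac12\}$. Thus the sequence of steps determines the line $\mathbb Rg$.

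For (c), keep only the $2t$ coordinates in question. The resulting minor is parametrized by the values of $f,f_1,\dots,f_t$. Setting one coordinate of each pair to zero leaves a line on which the other coordinate of each pair is nonzero. This gives $2^t$ elementary lines. By (b),
$$t\le4s^2\log_2(4t+1)\le12s^2\sqrt t.\qquad\square$$

The *imbalance* of a subspace is the largest ratio, in modulus, of two nonzero entries of an elementary vector. It is taken to be 1 for the zero space. We use two published facts.

- A subspace and its orthogonal complement have the same imbalance (see [18]).
- If $m$ nonzero vectors in $\mathbb R^d$, $d\ge4$, are pairwise nonproportional, and their space of linear relations has imbalance at most $s$, then $m\le\pi d^4s$ [13, Theorem 1.1].

**Lemma 3.** *Every minor $W'$ has at most $K\dim W'$ parallel classes, where $K=Cs^{17}$.*

*Proof.* We use induction on $\dim W'$. Keep one coordinate from each class, and fix one of them, $f$. The others are nonzero on $\{f=0\}$. Let $U$ consist of those that become parallel to another one there.

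Choose $f_1,\dots,f_t\in U$ whose restrictions to $\{f=0\}$ form a basis for the span of the restrictions of $U$. The partner of $f_j$ is proportional to $f+c_jf_j$ with $c_j\neq0$. Hence $t\le144s^4$ by Lemma 2(c).

The forms in $U\cup\{f\}$ span a space of dimension $t+1$. Their relations form the orthogonal complement of a minor. By Lemma 2(a) and the two facts above, $|U|+1\le\pi(t+4)^4s\le K$.

The coordinates outside $U\cup\{f\}$ remain pairwise nonparallel in the minor $\{f=0\}$, whose dimension is one less. The induction hypothesis completes the proof. $\square$

### A.2 The Integrator

**Lemma 4.**

*(a) Suppose that $\Lambda$ has $T$ rows of norm at most $\tau$, and that $\mathbf 1_J\in\{\Lambda v:\|v\|\le1\}$ for every interval $J$. Then $\tau\ge\frac{\sqrt2}{\pi}\ln T-C$.*

*(b) $\sigma_{\rm opt}(\mathcal I_T)\le\frac{\sqrt2}{\pi}\ln T+C$.*

*Proof.* For $1\le k<T$ put $\lambda_k=1/(2\sin(\pi k/T))$. Then
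$$\bar\lambda:=\frac1T\sum_{k=1}^{T-1}\lambda_k=\frac1\pi\ln T+O(1).$$
The $k$-th unitary Fourier coefficient of the indicator of a cyclic interval of length $\ell$ has squared modulus $\frac2T\lambda_k^2(1-\cos(2\pi k\ell/T))$.

(a) Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Let $G$ have the $T^2$ columns $\Pi\mathbf 1_J$, where $J$ runs over cyclic intervals with all $T$ starting points and all lengths $0,\dots,T-1$. The matrix $GG^\top$ is circulant, with nonzero eigenvalues $2T\lambda_k^2$. So $G$ has nuclear norm $\sqrt{2T}\,T\bar\lambda$.

A cyclic interval or its complement is an ordinary interval. Hence $G=\Pi\Lambda V$, where the columns of $V$ have norm at most 1. The nuclear norm is therefore at most $\|\Lambda\|_F\|V\|_F\le\sqrt T\,\tau\,T$. This gives $\tau\ge\sqrt2\,\bar\lambda$.

(b) Give the noise on $y$ the circulant covariance $\Sigma$ with eigenvalues $T,\lambda_1,\dots,\lambda_{T-1}$, and use its differences as the noise on $z$. Each state has variance $1+\bar\lambda$. Each input has variance $T^{-1}\sum_k\lambda_k^{-1}\le2$.

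For an interval of length $\ell$,
$$\mathbf 1_J^\top\Sigma^{-1}\mathbf 1_J\le1+f(\ell),\qquad f(\ell)=\frac2T\sum_k\lambda_k\Big(1-\cos\frac{2\pi k\ell}{T}\Big).$$
We have $f(0)=0$ and, for $0\le\ell<T$,
$$f(\ell+1)-f(\ell)=\frac2T\sum_k\sin\frac{\pi k(2\ell+1)}T=\frac2T\cot\frac{\pi(2\ell+1)}{2T}\le\frac4{\pi(2\ell+1)}.$$
Thus multiplying the covariance by $\frac2\pi\ln T+C$ ensures (1). It follows that $\sigma_{\rm opt}(\mathcal I_T)^2\le(\bar\lambda+2)(\frac2\pi\ln T+C)$. $\square$

The next lemma deals with the rescaling allowed in Definition 3.

**Lemma 5.** *Suppose that $W$ contains an integrator of length $T$. Then there are $T'\ge T/(2s^2)$ coordinates $i_1,\dots,i_{T'}$ and numbers $|a_t|\le1+1/s$ with the following property. For every interval $J\subseteq\{1,\dots,T'\}$, some $g^J\in\mathcal G(W)$ satisfies $a_tg^J_{i_t}=\mathbf 1_J(t)$ for all $t$. Consequently*
$$\ln T\le\frac{\pi}{\sqrt2}\,s+C\ln(2s).$$

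*Proof.* The state coordinates of the minor are $w_ty_t$, with $w_t\ne0$. The trajectory $y=\mathbf 1$ is elementary, so the $|w_t|$ lie within a factor $s$ of one another. They therefore fall into at most $1+2s\ln s\le2s^2$ groups, with ratios at most $1+1/s$ inside each group.

Let $\tau_1<\dots<\tau_{T'}$ be the times in a largest group. Put $w=\max_t|w_{\tau_t}|$ and $a_t=w/w_{\tau_t}$. For $J=[j,k]$, the trajectory $y=\mathbf 1_{[\tau_j,\tau_k]}/w$ is elementary in the minor and has a nonzero entry of modulus at most 1. Lemma 1 lifts it to the required $g^J$.

For an optimal $\Lambda$, the rows $a_t\Lambda_{i_t}$ have norm at most $s+1$. Lemma 4(a) gives the last claim. $\square$

### A.3 Nine Points

**Lemma 6.** *Let $\alpha,\beta\in\mathbb R$, and let $P_0,P_1\subset\mathbb R$ have three elements each. Three lines through the origin cannot contain the point $(1-\beta a-\alpha b,\ a+b)$ for eight of the nine pairs $(a,b)\in P_0\times P_1$.*

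*Proof.* This is the classical Cayley–Bacharach argument. Suppose that three lines do so; we may take them to be distinct. Let $F(a,b)$ be the product of their equations, evaluated at the stated point. Let $p_i$ be the monic cubic with root set $P_i$.

Every monomial of $F$ has degree at most 1 in one of the two variables, so
$$\sum_{a\in P_0,\,b\in P_1}\frac{F(a,b)}{p_0'(a)\,p_1'(b)}=0.$$
Thus $F$ also vanishes at the ninth pair. For suitable $c_0,c_1$, the polynomial $F-c_0p_0(a)-c_1p_1(b)$ has degree at most 2 in each variable. It vanishes on $P_0\times P_1$, so it is zero. Hence $F$ has no mixed monomials.

If $\alpha\ne\beta$, the cubic part of $F$ is a product of three pairwise nonproportional real linear forms. But a nonzero form $c_0a^3+c_1b^3$ vanishes on only one real line. If $\alpha=\beta$, then $F$ is a polynomial of degree 2 or 3 in $a+b$, so it has a mixed monomial. Both cases are contradictory. $\square$

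## B Proof of Theorem 1

Let $L$ be the largest number of pairwise nonparallel coordinates in the support of an elementary vector. By Definition 2 and Lemma 2(a),
$$L\le\sigma_{\rm ind}^2\le s^2L. \tag{2}$$
Put $Q=2s\ln(3L)$, and let $N$ be the least positive integer with
$$(9/8)^{2^N}>(4L+1)^{4s^2}. \tag{3}$$
Then $N\le C\ln Q$.

We first find an integrator of length at least $LQ^{-C(N+1)}$. A single coordinate is an integrator of length 1, so we may assume $L\ge Q^{C(N+1)}$ with $C$ large. This makes all the sets below large enough.

### B.1 A Normal Form

Take an elementary vector $g$ whose support contains a set $R$ of $L$ pairwise nonparallel coordinates. Scale it so that $1\le|g_i|\le s$ on its support. The coordinates vanishing at $g$ span the space of forms on $W$ that vanish at $g$. Choose a basis $(x_j)_{j\in H_0}$ among them.

Put $y_i=x_i/g_i$ for $i\in R$. Fix $p\in R$ and set $\xi=y_p$. Then $(\xi,x_{H_0})$ are free parameters on $W$, and
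$$y_i=\xi+\sum_{j\in H_0}M_{ij}x_j\qquad(i\in R).$$
The rows of $M$ are distinct, and row $p$ is zero. For $I\subseteq H_0$, apply Lemma 3 to the minor on which $x_{H_0\setminus I}=0$. This shows that
$$\text{the rows of }M\text{ have at most }K(|I|+1)\text{ distinct restrictions to }I. \tag{4}$$

Let $H\subseteq H_0$ be a minimal set of columns on which the rows remain distinct. By minimality, for each $j\in H$ there are rows $r(j),r'(j)$ that differ in column $j$ and in no other column of $H$. When the columns of $H$ are added one at a time, each increases the number of distinct rows, so $|H|<L$. By (4), $|H|\ge L/K-1$.

Let $h\ge1$ be the largest number of nonzero entries that a row has in $H$. Join distinct $j,l\in H$ if $M_{r(j),l}\ne0$ or $M_{r(l),j}\ne0$. This graph has at most $h|H|$ edges, so it has an independent set $I$ with $|I|\ge|H|/(2h+1)$.

On the minor $x_{H_0\setminus I}=0$, for each $j\in I$, at least one of $y_{r(j)},y_{r'(j)}$ equals $\xi+c_jx_j$ with $c_j\ne0$. Lemma 2(c) gives $|I|\le144s^4$. Therefore $h\ge LQ^{-C}$.

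Let $p'$ be a row with $h$ nonzero entries in $H$, and let $B$ be the set of their positions. For $j\in B$ put $z_j=M_{p'j}x_j$ and $X_{ij}=M_{ij}/M_{p'j}$. On the minor $x_{H_0\setminus B}=0$,
$$y_i=\xi+\sum_{j\in B}X_{ij}z_j. \tag{5}$$

We claim that
$$\text{each row of }X\text{ takes at most }3s^5\text{ distinct values.} \tag{6}$$
The vector of $W$ with $\xi=0$ and $z=e_j$ is elementary. Its entries at $p'$, $i$ and $j$ are $g_{p'}$, $g_iX_{ij}$ and $1/M_{p'j}$. Lemma 2(a) gives $|X_{ij}|\le s^2$ and $|1/M_{p'j}|\ge1/s$.

The vector with $\xi=0$ and $z=e_j-e_l$ is also elementary, because $y_{p'}$ vanishes on it. Comparing its entries at $i$ and $j$ shows that $X_{ij}-X_{il}$ is zero or has modulus at least $s^{-3}$. This proves (6).

### B.2 Splitting

**Claim.** *Every $B'\subseteq B$ of size $\nu\ge Q^C$ contains disjoint sets $B_0,B_1$, each of size at least $\nu Q^{-C}$, such that for some $\alpha,\beta\in\mathbb R$,*
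$$X_{r(j),l}=\alpha,\qquad X_{r(l),j}=\beta\qquad(j\in B_0,\ l\in B_1). \tag{7}$$

*Proof.* Consider the square matrix $(X_{r(j),l})_{j,l\in B'}$, and order its columns at random. Two rows at Hamming distance $d\ge1$ agree on the first $k$ columns with probability at most $e^{-dk/\nu}$. By a union bound, there is an order in which any two rows that first differ at position $t$ satisfy $d(t-1)\le3\nu\ln\nu$. In this order, $d\le3\nu(1+\ln\nu)/t$.

Sort the rows lexicographically. Let $n_t$ count the consecutive pairs that first differ at position $t$. By (4), $n_1+\dots+n_t\le2Kt$. Summation by parts gives $\sum_tn_t/t\le2K(1+\ln\nu)$. The Hamming distances between consecutive rows therefore sum to at most $E\nu$, where $E=6K(1+\ln L)^2$.

Let $m=\lceil8E\rceil+1$. Take $m$ disjoint windows of $\lfloor\nu/m\rfloor\ge\nu/(2m)$ consecutive rows, and identify each window with its set of indices in $B'$. There are at most $E\nu$ pairs (column, window) in which the column is nonconstant on the window.

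For a pair of windows, call an index in one of them *bad* if its column is nonconstant on the other. Some pair has at most $E\nu/\binom m2\le\nu/(4m)$ bad indices. Delete them.

Each remaining column of either window is now constant on the other window. By (6), at most $3s^5$ such constants occur for each window. Keep in each window the indices with the most frequent constant. The two resulting sets satisfy (7) and have size at least $\nu/(12ms^5)$. $\square$

Equation (7) also holds with $r'$ in place of $r$, because $r(j)$ and $r'(j)$ agree outside column $j$.

Starting from $B$, apply the claim recursively to depth $N$. This gives a binary tree whose $2^N$ leaves are disjoint sets of size at least $LQ^{-C(N+1)}$. For a node $u$, let $B_u$ be the union of the leaves below it.

Let $V_u$ be the space of pairs $(\xi,z)\in\mathbb R\times\mathbb R^{B_u}$, equipped with the coordinates $z_j,y_{r(j)},y_{r'(j)}$ for $j\in B_u$. Here $y_i$ is given by (5), with $z$ zero outside $B_u$. Up to rescaling and repetition, $V_u$ is a minor of $W$ with at most $2L$ coordinates.

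The *port* of $(\xi,z)\in V_u$ is $(\xi,\zeta)$, where $\zeta=\sum_jz_j$. A *quartet* is a set of four elementary lines of $V_u$ whose ports span four distinct lines in $\mathbb R^2$.

### B.3 Some Leaf Has No Quartet

Let $u$ have children $u_0,u_1$, with constants $\alpha,\beta$ as in (7). Write $v\in V_u$ as $(\xi,z^0,z^1)$, and let $\zeta_i$ be the sum of the entries of $z^i$. By (7), the coordinates of $v$ are exactly those of the two vectors
$$v_0=(\xi+\alpha\zeta_1,\,z^0)\in V_{u_0},\qquad v_1=(\xi+\beta\zeta_0,\,z^1)\in V_{u_1}.$$
Write $(\xi_i,\zeta_i)$ for the port of $v_i$. The map $v\mapsto(v_0,v_1)$ is an isomorphism onto the space of pairs satisfying
$$\xi_0+\beta\zeta_0=\xi_1+\alpha\zeta_1. \tag{8}$$

Suppose that $v_0,v_1$ are elementary and that both sides of (8) equal 1. Then the glued vector $v$ is elementary. Indeed, a vector vanishing wherever $v$ does has the form $(t_0v_0,t_1v_1)$, and (8) forces $t_0=t_1$. The port of $v$ is
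$$(1-\beta\zeta_0-\alpha\zeta_1,\ \zeta_0+\zeta_1).$$

Now take a quartet for each child. The relevant side of (8) vanishes on at most one line of each quartet. Select three other lines from each, and normalize that side to 1. The three values of $\zeta_i$ are distinct, because the ports are distinct. Gluing gives nine distinct elementary lines of $V_u$. By Lemma 6, any eight of them contain a quartet.

Suppose that every leaf has a quartet. We construct a random quartet at each node, from the leaves upward. Take independent random quartets for the two children and form the nine lines. Discard one uniformly at random, and choose a quartet among the rest.

A given line can be chosen only if its two constituents lie in the children's quartets and it is not discarded. By induction, at height $k$ every line is chosen with probability at most $(8/9)^{2^k-1}$. The root therefore has at least $4(9/8)^{2^N-1}$ elementary lines. By (3), this contradicts Lemma 2(b).

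### B.4 A Leaf Without a Quartet Is an Integrator

Let $u$ be such a leaf. We consider only the columns $j\in B_u$ and the rows $r(l),r'(l)$ with $l\in B_u$.

The vector $(\xi,z)=(1,0)$ is elementary, with port $(1,0)$. For each row $i$ and column $j$, the vector $(-X_{ij},e_j)$ is elementary, with port $(-X_{ij},1)$. Since there is no quartet, the entries $X_{ij}$ take at most two values. Since $X_{r(j),j}\ne X_{r'(j),j}$, they take exactly two, say $a$ and $b$.

Replace $(\xi,z)$ by $(\xi+a\zeta,(b-a)z)$. This transforms ports by an invertible linear map and turns the two values into 0 and 1. Exchange $r(j)$ and $r'(j)$ where necessary, so that
$$y_{r(j)}=\xi+\sum_{l\ne j}Y_{jl}z_l,\qquad y_{r'(j)}=y_{r(j)}+z_j,\qquad Y_{jl}\in\{0,1\}.$$
The port directions $(1,0)$, $(0,1)$ and $(1,-1)$ all occur, so no other direction can occur.

Suppose that $Y_{jl}=Y_{lj}$ for some $j\ne l$. On the vector $(1,-e_j-e_l)$, the coordinates $y_{r'(j)},y_{r'(l)}$ vanish if the common value is 0. The coordinates $y_{r(j)},y_{r(l)}$ vanish if it is 1. In either case these two equations, together with the vanishing of the other $z$-coordinates, force $z_j=z_l=-\xi$. So the vector is elementary with port $(1,-2)$, which is impossible. Hence $Y$ is the adjacency matrix of a tournament.

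Suppose that $j,l,k$ form a directed triangle. Setting $y_{r(j)},y_{r(l)},y_{r(k)}$ and the other $z$-coordinates to zero forces $z_j=z_l=z_k=-\xi$. This gives an elementary vector with port $(1,-3)$, which is also impossible.

The tournament is therefore transitive. Number $B_u$ as $1,\dots,T-1$ so that $Y_{jl}=1$ exactly when $l<j$. Then $y_{r(j)}=\xi+z_1+\dots+z_{j-1}$. The coordinates $y_{r(1)},\dots,y_{r(T-1)},y_{r'(T-1)}$ and $z_1,\dots,z_{T-1}$ form an integrator, of length
$$T\ge LQ^{-C(N+1)}\ge L\exp(-C\ln^2Q). \tag{9}$$

### B.5 Completion of the Proof

By (9) and Lemma 5,
$$\ln L\le Cs+C\ln^2\big(2s\ln(3L)\big).$$
Since $(\ln\ln(3L))^2=o(\ln L)$, this implies $\ln(3L)\le Cs$. Hence $\ln Q\le C\ln(2s)$. Substituting this into (9) and using (2) proves the theorem. $\square$

## C Proof of Theorem 2

Theorem 1 and Lemma 5 give
$$\frac{2\sqrt2}{\pi}\ln\sigma_{\rm ind}\le s+C\ln^2(2s).$$
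If $s\le\ln\sigma_{\rm ind}$, this yields the stated inequality. If $s>\ln\sigma_{\rm ind}$, the stated inequality holds because $2\sqrt2<\pi$. The assertion about $\mathcal I_T$ follows from Lemma 4, since $\sigma_{\rm ind}(\mathcal I_T)=\sqrt T$. $\square$

## D Proof of Theorem 3

(i) We may assume that the error is finite. Draw $x$ uniformly from a ball in $\mathcal C_d$. Take the ball so large that $x$ and $x+\mu g$ are within total variation distance $(1-\delta)/2$ for all $g\in\mathcal G(W)$. Put $\gamma=\mathscr M(x)-x$ and $\Sigma=\mathbb E\gamma\gamma^\top$. Then $\Sigma_{ii}\le\operatorname{err}(\mathscr M)^2$.

Fix $g\in\mathcal G(W)$ and $\theta\in\mathbb R^n$ with $a=\mu\theta^\top g>0$. Markov's inequality gives
$$\mathbb P(|\theta^\top\gamma|\ge a/2)\le\rho:=4\theta^\top\Sigma\theta/a^2.$$
The total variation bound and privacy give, respectively, the two inequalities
$$1-\rho-\frac{1-\delta}2\le\mathbb P\Big(\theta^\top\big(\mathscr M(x+\mu g)-x\big)>\frac a2\Big)\le e^\epsilon\rho+\delta.$$
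Hence $\Sigma\succeq\frac{1-\delta}{8(1+e^\epsilon)}\mu^2gg^\top$ for every $g\in\mathcal G(W)$. The claim follows from Definition 2.

(ii) We use the following case of [10, Theorem 1]. If $\epsilon\le1$ and $T'\epsilon\ge C$, then every $(\epsilon,0)$-private mechanism for the prefix sums of $T'$ bits has expected squared error at least $c\,\epsilon^{-2}\ln^3(T'\epsilon)$, for some input and some prefix.

If $s\ge\ln^2\sigma_{\rm ind}$, part (i) suffices for large $\sigma_{\rm ind}$. Otherwise, for large $\sigma_{\rm ind}$, Theorem 1 gives the conclusion of Lemma 5 with $T'\ge\sigma_{\rm ind}$. Fix $x^0\in\mathcal C_d$. For $\omega\in\{0,1\}^{T'}$ put
$$x(\omega)=x^0+\mu\sum_k\omega_k\,g^{[k,T']}.$$
Changing one bit gives an adjacent point. The numbers $a_t(\mathscr M_{i_t}(x(\omega))-x^0_{i_t})/\mu$ are therefore private estimates of the prefix sums of $\omega$. Their root mean squared errors are at most $2\operatorname{err}(\mathscr M)/\mu$. The quoted theorem gives the lower bound.

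On $\mathcal I_T$, the states are the prefix sums of $(y_1,z_1,\dots,z_{T-1})$. An adjacency changes this vector by at most $2\mu$ in the 1-norm. The binary tree mechanism with Laplace noise [6, 7] thus releases the states with error $O(\mu\epsilon^{-1}\ln^{3/2}T)$. Differences of the released states estimate the inputs with the same order of error. $\square$

## E Proofs of the Corollaries

*Corollary 1.* Some column $\mathbf b$ of $\mathbf B$ satisfies $\mathbf A^{n_x}\mathbf b\ne0$, and hence $\mathbf A^t\mathbf b\ne0$ for all $t$. Consider the trajectory with $x(0)=0$ and a unit impulse in this input at time 0. It is elementary, and some component $x_i(t)$ is nonzero at $(T-1)/n_x$ or more times.

Let $m$ be least with $e_i^\top\mathbf A^m\mathbf B\ne0$. At each of those times, the latest input on which $x_i(t)$ depends is $u(t-1-m)$. So these coordinates are pairwise nonparallel. By (2), $\sigma_{\rm ind}^2\ge(T-1)/n_x$, and Theorem 2 applies. $\square$

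*Corollary 2.* If $\mathbf A^p=I$, then extending the horizon beyond $p$ only repeats coordinates. This leaves $\sigma_{\rm opt}$ unchanged.

Conversely, suppose that $\sigma_{\rm opt}$ is bounded. Since $\dim W=n_x$, Lemma 3 bounds the number of parallel classes independently of $T$. As $\mathbf A$ is nonsingular, each $i$ then satisfies $e_i^\top\mathbf A^{p_i}=c_ie_i^\top$ for some $p_i\ge1$ and $c_i\ne0$.

The vector of $W$ with $x(0)=e_i$ is elementary and has entries $x_i(kp_i)=c_i^k$. Lemma 2(a) forces $|c_i|=1$. Hence $\mathbf A^p=I$ for $p=2\prod_ip_i$. $\square$
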